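\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\err}{err}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\epsilon}

\title{One-Shot Approximate State Discrimination and a Cube-Root Law
for the Pretty Good Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the approximate state discrimination problem of Chung and Lin, one must name
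a state close to an unknown member of a finite set. Tensor powers make the far
pairs almost orthogonal, yet their mixed-state algorithm still needs many rounds
of fresh samples. We ask what a single copy can achieve once this amplification
is complete. Suppose that the states are labeled by points of a metric space, and
that states at distance more than $1$ are \emph{exactly} orthogonal. How close to
the true label can a measurement get?

For commuting states the answer is distance $1$, with certainty. For quantum
states labeled by $M\ge2$ real parameters, with the maximum norm and failure
probability $\delta$, we show that the worst-case answer is
\[
\Theta\big((M/\delta)^{1/3}\big).
\]
For $N$ states in an arbitrary metric and $\delta=1/3$, it lies between
$\Omega(\log^{2/5}N)$ and $O(\log N)$. Even the basic step of Occam's razor,
naming a hypothesis that is not orthogonal to the data, can have success
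probability $N^{-\Omega(1)}$.

The upper bounds follow from a general theorem on the pretty good measurement.
For every ensemble and every real parameter, its $p$-th moment of error is within
a constant factor of optimal for all $0<p<3$. This extends the mean-square bound
of Mishra, Lami and Wilde to its exact limit. The statement fails at $p=3$, and
for $p>3$ it fails for every measurement that depends only on the ensemble.
\end{abstract}

\section{Introduction}

Occam's razor~\cite{BEHW} learns a finite concept class in two steps. It first
draws so many samples that concepts far from the target disagree with the data.
It then outputs any concept that agrees with the data. Only the first step needs
an analysis, since the second can always be carried out by inspection.

Chung and Lin~\cite{CL} extended this result to quantum channels, and isolated
the main difficulty in their \emph{approximate state discrimination} problem. The
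first step survives, because the data states of far-apart concepts become almost
orthogonal. The second step is no longer evident, because the concepts in between
overlap with one another. Chung and Lin illustrate this with a ``string'' of
states, each close to the next, which defeats the usual analysis of the pretty
good measurement (PGM). For mixed states they avoid the second step by a binary
search that takes fresh samples in every round.

This leaves the question of whether the second step can be done at all. Let
$(\cX,d)$ be a finite metric space, and call a family of states
$(\sigma_x)_{x\in\cX}$ \emph{separated} if $\sigma_x$ and $\sigma_y$ have
orthogonal supports whenever $d(x,y)>1$. We receive one copy of $\sigma_x$, and
with probability $1-\delta$ we must output a label $y$ with $d(x,y)\le R$. How
small can the radius $R$ be? If the states commute, we measure in a common
eigenbasis and output any label that could have produced the outcome. This gives
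$R=1$ and $\delta=0$ in every metric space.

For quantum states no constant radius suffices. When the labels are vectors of
$M\ge 2$ real parameters and $d$ is the maximum norm, the optimal radius for the
worst separated family is
\[
R=\Theta\big((M/\delta)^{1/3}\big)
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lowerM}). Each parameter alone can be
measured to within $1$ with certainty, so this is purely the cost of measuring
them together. For $N$ labels in an arbitrary metric and $\delta=1/3$, we prove
\[
\Omega(\log^{2/5}N)\ \le\ R\ \le\ O(\log N)
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lowerN}). The upper bounds hold for mixed
states of any dimension. The lower bounds use explicit pure states and hold
against all measurements.

\subsection{The Pretty Good Measurement and Related Problems}

The upper bounds come from the PGM itself. Draw a label $X$ from a known prior,
and let $Y$ be the outcome of the PGM on $\sigma_X$. For a parameter
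$f:\cX\to\RR$, let
\[
\err_p(f)=\inf_Z\big(\E|Z-f(X)|^p\big)^{1/p},
\]
where $Z$ is the real outcome of a measurement on $\sigma_X$. This competing
measurement may be tailored to $f$, whereas the PGM does not depend on $f$. The
following theorem assumes no orthogonality.

\begin{thm}\label{thm:pgm}
There are constants $C_p$, depending only on $p$, such that for every finite
ensemble and every $f$:
\begin{enumerate}
\item[(a)] If $0<p<3$, then
$\big(\E|f(Y)-f(X)|^p\big)^{1/p}\le C_p\err_p(f)$.
\item[(b)] If $3<p\le\infty$, then
$\Pr[|f(Y)-f(X)|\ge R]\le C_p\,(\err_p(f)/R)^3$ for all $R>0$.
\end{enumerate}
\end{thm}

In particular, on a string in which only neighbors overlap, the PGM is wrong by
$R$ or more steps with probability $O(R^{-3})$. This holds whatever the length of
the string, the prior and the states. Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
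\hline
Problem & Commuting & From earlier tools & This paper\\ \hline\hline
Moments where PGM is near-optimal & all $p$ & $p\le2$ & exactly $p<3$\\ \hline
Radius, $M\ge2$ parameters & $1$ & $O((M/\delta)^{1/2})$ &
$\Theta((M/\delta)^{1/3})$\\ \hline
Radius, $N$ labels, upper bound & $1$ & $O(\delta^{-1/2}\log N)$ &
$O(\delta^{-1/3}\log N)$\\ \hline
Radius, $N$ labels, lower bound & $1$ & $\Omega(1)$ & $\Omega(\log^{2/5}N)$\\ \hline
\end{tabular}
\caption{The upper bounds in the third column are what one obtains
from~\cite{MLW}, combined with~\cite{Bartal} for $N$ labels. The last row is for
$\delta=1/3$.}\label{tab}
\end{table}

\subsection{Related Works}

Barnum and Knill~\cite{BK} showed that the PGM has at most twice the optimal
probability of error. Mishra, Lami and Wilde~\cite{MLW} extended this to positive
definite score functions and to the mean-square error. Positive definiteness
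reaches the loss $|u|^p$ only for $p\le2$, so Theorem~\ref{thm:pgm} needs a
different argument.

With many identical copies, the bounds of~\cite{CL} have been improved, for
example through hypothesis selection~\cite{BO} and dimension-free shadow
tomography~\cite{JHL,GPSTW}. The latter two papers estimate $M$ observables at a
cost polylogarithmic in $M$. Our $M^{1/3}$ lower bound shows that such a result
must use more than the fact that each quantity can be estimated with a rapidly
decaying error tail.

The closest work is that of Grewal, Pelecanos, Spilecki, Tang and
Wright~\cite{GPSTW}. They deduce from~\cite{MLW} that the PGM on $T$ copies
misestimates a bounded observable by $\eps$ with probability at most
$2/(T\eps^2)$. They also show that this probability can decay only polynomially.
Corollary~\ref{cor:copies} improves their bound to $O((T\eps^2)^{-3/2})$.
Corollary~\ref{cor:nobetter} shows that on general ensembles no replacement for
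the PGM avoids a cubic tail.

\paragraph{Borrowed ideas}
Theorem~\ref{thm:pgm}(a) is a matrix analogue of the theorem of Bourdaud and
Meyer~\cite{BM} and Oswald~\cite{Oswald} that $u\mapsto|u|$ is bounded on the
Sobolev space $H^s$ for $0\le s<3/2$. For matrices, the range $s\le1$ follows from
the inequality of Araki and Yamagami~\cite{AY}. Our first lower bound is a robust
form of the fact that a positive semidefinite matrix supported on a non-chordal
graph need not split into positive pieces supported on cliques~\cite{GJSW,AHMR}.
Our second uses the knapsack functional of Grigoriev~\cite{Grigoriev} and
Laurent~\cite{Laurent}. Bounded densities for that functional were used
in~\cite{LRS,LPWY} to rule out approximation by sums of squares. We pass from
average case to worst case by the minimax argument of~\cite{HW}, as
does~\cite{CL}. To our knowledge, the one-shot radius has not been studied
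before.

\subsection{Technical Overview}

\paragraph{The PGM as an absolute value}
Every measurement gives a factorization $G=W^\dagger W$ of the Gram matrix of the
ensemble. If the measurement estimates $f$ well, then $W$ is concentrated near
the diagonal when its rows are ordered by outcome and its columns by $f$. The PGM
corresponds to $\sqrt G=|W|$. After a Hermitian dilation, the task is to bound
the entries of $|H|$ far from the diagonal for a band matrix $H$.

\paragraph{Choosing a cut}
We write $|H|$ as an integral of resolvents. A block of a resolvent that joins
two regions at distance $L$ factors through \emph{every} cut between them, as a
product of three matrices. The middle factor is the part of $H$ that crosses the
cut. Once the block is compressed to its leading singular vectors, each of the
three factors has a Frobenius norm that is shared among the $L$ cuts. A random
cut therefore gains $L^{-1/2}$ three times. This gives amplitude $L^{-3/2}$ and
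probability $L^{-3}$.

\subsection{Lower Bounds}

A single string can be discriminated without error, but a string closed into a
ring cannot. We construct a ring of $n$ states on which every measurement is
wrong by $\Omega(n)$ steps with probability $\Omega(n^{-3})$. The ring needs two
parameters, and success probabilities multiply under tensor products. This gives
the lower bound for $M$ parameters. Replacing the ring by a cube with $2^n$
labels raises the failure probability to $\Omega(n^{-3/2})$, and gives the lower
bound for $N$ labels.

\subsection{The Exponent of $\log N$?}

Our bounds are tight in $M$ and $\delta$, but we have not determined the exponent
of $\log N$, which lies in $[2/5,1]$. The partition step of~\cite{CL} works at a
separation smaller than the target accuracy by a factor of order $\log N$.
Theorem~\ref{thm:lowerN} shows that a one-shot procedure based only on the
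orthogonality of far pairs must lose some power of $\log N$ in the same way.

\section{Preliminary}

All spaces are finite dimensional and all measurements have finitely many
outcomes. Logarithms are to base $2$, and $C,c>0$ denote absolute constants. We
write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Frobenius and
operator norms. The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\cdots$,
continued by zeros. We use four standard inequalities:
\begin{gather}
s_{i+k}(A)\le s_i(A-B)\quad\text{if }\rank B\le k,\label{eq:weyl}\\
|\tr A^\dagger B|\le\textstyle\sum_i s_i(A)s_i(B),\label{eq:vn}\\
\|SBS'\|_1\le\|S\|_2\,\|B\|\,\|S'\|_2,\label{eq:holder}\\
\big\||H|-|H'|\big\|_2\le\|H-H'\|_2\quad\text{for Hermitian }H,H'.\label{eq:ay}
\end{gather}
The last follows by taking matrix elements between eigenvectors of $H$ and of
$H'$.

\subsection{Pretty Good Measurement}

\begin{defn}
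For an ensemble $(p_x,\sigma_x)_{x\in\cX}$, put $A_x=p_x\sigma_x$ and
$A=\sum_xA_x$. The PGM has elements $A^{-1/2}A_yA^{-1/2}$ on the support of $A$,
and is completed arbitrarily on the kernel.
\end{defn}

Choose matrices $V_x$ with $V_xV_x^\dagger=A_x$, and let $V$ be the block row
that they form. The \emph{Gram matrix} is $G=V^\dagger V$. Since $VV^\dagger=A$,
we have $\sqrt G=V^\dagger A^{-1/2}V$. Hence the true label $X$ and the PGM
outcome $Y$ satisfy
\begin{equation}\label{eq:gram}
\Pr[X=x,\,Y=y]=\tr\big(A_xA^{-1/2}A_yA^{-1/2}\big)=\big\|(\sqrt G)_{xy}\big\|_2^2 .
\end{equation}

\subsection{Random Partitions}

\begin{thm}[Bartal~\cite{Bartal}]\label{thm:bartal}
For every metric space with $N\ge2$ points and every $R>0$, there is a random
partition into clusters of diameter at most $R$ with the following property. For
each $x$, with probability at least $1/2$, the ball of radius $cR/\log N$ around
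$x$ lies in one cluster.
\end{thm}

\section{Problem Definitions}

\begin{defn}
Let $(\cX,d)$ be a finite metric space. A family of density matrices
$(\sigma_x)_{x\in\cX}$ is \emph{separated} if $\sigma_x\sigma_y=0$ whenever
$d(x,y)>1$. It has \emph{$M$ parameters} if $\cX\subset\RR^M$ and
$d(x,y)=\max_i|x_i-y_i|$.
\end{defn}

\begin{defn}
An \emph{$(R,\delta)$-discriminator} for the family is a measurement that, for
every $x$, on one copy of $\sigma_x$, outputs $y\in\cX$ with $d(x,y)\le R$ with
probability at least $1-\delta$.
\end{defn}

Every set of states defines such a problem. Join two states by an edge if they
are not orthogonal, and use the graph distance on each connected component.
Radius $1$ then means that the output is not orthogonal to the data, which is the
quantum form of a consistent hypothesis.

\section{The Pretty Good Measurement along a String}\label{sec:pgm}

This section proves Theorem~\ref{thm:pgm}. The first two lemmas concern only
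matrices.

Fix a Hermitian matrix $Q$, thought of as position. Let $\Pi_I$ be its spectral
projector for $I\subset\RR$, abbreviated to $\Pi_u$, $\Pi_{>u}$ and $\Pi_{\le u}$
for points and half-lines. A matrix $B$ has \emph{width} $r$ if $\Pi_uB\Pi_v=0$
whenever $|u-v|>r$. Define
\[
\tau_R(B)=\Big(\sum_{|u-v|\ge R}\|\Pi_uB\Pi_v\|_2^2\Big)^{1/2}.
\]
This is a seminorm, and $\tau_R(B)\le\|B\|_2$.

In both lemmas we fix $L>0$ and a Hermitian matrix given as a finite sum
\[
H=H_*+\sum_jH_j ,
\]
where $H_*$ commutes with $Q$ and $H_j$ has width $r_j\le L$. We also fix weights
$w_j>0$ with $\sum_jw_j\le1$. For $b\in\RR$ put
\[
m_j(b)=\big\|\Pi_{(b,b+3L)}H_j\Pi_{(b,b+3L)}\big\|_2 .
\]

\begin{lem}[crossing one window]\label{lem:window}
For every $b\in\RR$ there is a nonnegative sequence $(\gamma_b(n))_{n\ge1}$ with
\begin{equation}\label{eq:gamma}
\|\gamma_b\|_{\ell_2}\le56\sum_jw_j^{-2}(r_j/L)^{3/2}\,m_j(b)
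\end{equation}
such that the following holds. For all $a\le b$, $t>0$, $n\ge1$, $k\ge0$, and
either choice of sign in $U=t(H\pm it)^{-1}$,
\begin{equation}\label{eq:cross}
s_{n+k}\big(\Pi_{>b+3L}U\Pi_{\le a}\big)\le
\frac{\gamma_b(n)}{t}\;s_{k+1}\big(\Pi_{>b}U\Pi_{\le a}\big).
\end{equation}
\end{lem}

\begin{proof}
Choose a cut $\ell$ uniformly from $(b+L,b+2L)$. Put $B_j=[\Pi_{>\ell},H_j]$ and
$I_j=[\ell-r_j,\ell+r_j]$. Then $I_j\subset(b,b+3L)$ and
$B_j=\Pi_{I_j}B_j\Pi_{I_j}$. A block of $H_j$ appears in $B_j$, up to sign,
exactly when the cut separates its two positions. This has probability at most
$r_j/L$. So the numbers $\beta_j(i)=(\E_\ell\,s_i(B_j)^2)^{1/2}$ satisfy
\[
\sum_i\beta_j(i)^2=\E_\ell\|B_j\|_2^2\le(r_j/L)\,m_j(b)^2 .
\]
Define
\[
\gamma_b(n)=32\sum_jw_j^{-3/2}\,(r_j/L)\,\beta_j(n_j),
\qquad n_j=\lceil w_jn/2\rceil .
\]
Each value of $n_j$ arises from at most $3/w_j$ values of $n$. The triangle
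inequality in $\ell_2$ now gives~\eqref{eq:gamma}, since $32\sqrt3<56$.

To prove~\eqref{eq:cross}, put
\[
K=\Pi_{>b+3L}U\Pi_{\le a},\quad K'=\Pi_{>b}U\Pi_{\le a},\quad
\kappa=s_{n+k}(K),\quad \kappa'=s_{k+1}(K').
\]
We may assume $\kappa>0$. The span of the first $n+k$ right singular vectors of
$K$ contains an $n$-dimensional subspace orthogonal to the first $k$ right
singular vectors of $K'$. Let $J$ be an isometry from $\mathbb C^n$ onto this
subspace, and let $J'$ be an isometry from $\mathbb C^n$ onto the range of $KJ$.
Then $\|K'J\|\le\kappa'$, and all $n$ singular values of $J'^\dagger KJ$ are at
least $\kappa$.

For every cut, $K=\Pi_{>b+3L}[\Pi_{>\ell},U]\Pi_{\le a}$ and
$[\Pi_{>\ell},U]=-t^{-1}U[\Pi_{>\ell},H]U$. Therefore
\begin{equation}\label{eq:factor}
J'^\dagger KJ=-\frac1t\sum_jS_jB_jS_j',\qquad
S_j=J'^\dagger\Pi_{>b+3L}U\Pi_{I_j},\quad S_j'=\Pi_{I_j}K'J .
\end{equation}
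The isometries do not depend on $\ell$, we have $\|U\|\le1$, and a given position
lies in $I_j$ with probability at most $2r_j/L$. Hence
\[
\E_\ell\|S_j\|_2^2\le 2n\,r_j/L,\qquad
\E_\ell\|S_j'\|_2^2\le2n\,\kappa'^2\,r_j/L .
\]
Each of $\|S_j\|_2^2$, $\|S'_j\|_2^2$ and $s_{n_j}(B_j)^2$ exceeds $4/w_j$ times
its mean with probability at most $w_j/4$. These probabilities sum to at most
$3/4$. So some cut satisfies, for all $j$,
\[
\|S_j\|_2\|S'_j\|_2\le\frac{8n\kappa' r_j}{w_jL},\qquad
s_{n_j}(B_j)\le2w_j^{-1/2}\beta_j(n_j).
\]

Fix this cut. In~\eqref{eq:factor}, delete the $n_j-1$ largest singular values
from each $B_j$, and call the resulting matrix $D$. By~\eqref{eq:holder},
\[
\|D\|_1\le\frac1t\sum_j\|S_j\|_2\,s_{n_j}(B_j)\,\|S_j'\|_2
\le\frac{n\kappa'\gamma_b(n)}{2t}.
\]
On the other hand, $J'^\dagger KJ-D$ has rank at most $\sum_j(n_j-1)\le n/2$.
By~\eqref{eq:weyl}, at least $n/2$ singular values of $D$ are at least $\kappa$.
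Thus $\|D\|_1\ge n\kappa/2$, and $\kappa\le\gamma_b(n)\kappa'/t$.
\end{proof}

\begin{lem}[absolute value of a band matrix]\label{lem:abs}
\[
\tau_{7L}(|H|)\le300\sum_jw_j^{-2}(r_j/L)^{3/2}\|H_j\|_2 .
\]
\end{lem}

\begin{proof}
Fix $a\in\RR$ and put
$K_t^\pm=\Pi_{>a+6L}\;t(H\pm it)^{-1}\,\Pi_{\le a}$. Apply
Lemma~\ref{lem:window} with $(b,k)=(a+3L,n-1)$, and then with $(b,k)=(a,0)$. Since
$t(H\pm it)^{-1}$ is a contraction,
\[
s_{2n}(K_t^\pm)\le s_{2n-1}(K_t^\pm)\le
\min\Big\{1,\ \frac{\gamma_a(n)\gamma_{a+3L}(n)}{t^2}\Big\}.
\]
The integral of the right side over $t>0$ is
$2\sqrt{\gamma_a(n)\gamma_{a+3L}(n)}\le\gamma_a(n)+\gamma_{a+3L}(n)$. Expanding
the square and using~\eqref{eq:vn} gives
\[
\Big\|\int_0^\infty K_t^\pm\,dt\Big\|_2^2
\le\sum_i\Big(\int_0^\infty s_i(K_t^\pm)\,dt\Big)^2
\le2\,\|\gamma_a+\gamma_{a+3L}\|_{\ell_2}^2 .
\]
We have
\[
|H|=\frac2\pi\int_0^\infty\Big(1-\frac{t^2}{H^2+t^2}\Big)dt,\qquad
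\frac{t^2}{H^2+t^2}=\frac{t(H-it)^{-1}-t(H+it)^{-1}}{2i}.
\]
The identity matrix has no off-diagonal block, and $2\sqrt2<\pi$. Therefore
\[
\big\|\Pi_{>a+6L}\,|H|\,\Pi_{\le a}\big\|_2\le
\|\gamma_a\|_{\ell_2}+\|\gamma_{a+3L}\|_{\ell_2}.
\]
If $u-v\ge7L$, then some $a\in L\ZZ$ satisfies $v\le a$ and $u>a+6L$. Since $|H|$
is Hermitian,
\[
\tau_{7L}(|H|)^2\le2\sum_{a\in L\ZZ}\big\|\Pi_{>a+6L}|H|\Pi_{\le a}\big\|_2^2
\le8\sum_{b\in L\ZZ}\|\gamma_b\|_{\ell_2}^2 .
\]
Each position lies in at most three of the windows, so
$\sum_{b\in L\ZZ}m_j(b)^2\le3\|H_j\|_2^2$. The lemma follows
from~\eqref{eq:gamma} and Minkowski's inequality, as $56\sqrt{24}<300$.
\end{proof}

The next lemma compares the PGM with an arbitrary measurement.

\begin{lem}[tail comparison]\label{lem:compare}
Let $Z$ be the real outcome of any measurement on $\sigma_X$, and let
$e=|Z-f(X)|$. For all $R,r>0$,
\[
\Pr[|f(Y)-f(X)|\ge R]\le
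C\,\E\Big[\Big(\frac eR\Big)^3\Big(1+\Big|\log\frac er\Big|\Big)^{10}
\mathbf 1_{0<e\le R}\Big]+4\Pr[e>R/7].
\]
\end{lem}

\begin{proof}
Let $(E_z)$ be the measurement, and let $W$ be the block matrix with
$W_{zx}=E_z^{1/2}V_x$. Then $W^\dagger W=G$ and $\|W_{zx}\|_2^2=\Pr[X=x,Z=z]$. Put
\[
\widehat H=\begin{pmatrix}0&W^\dagger\\W&0\end{pmatrix},\qquad\text{so that}\qquad
|\widehat H|=\sqrt G\oplus\sqrt{WW^\dagger}.
\]
Let $Q$ act as $f(x)$ on the block $x$ and as $z$ on the block $z$.
By~\eqref{eq:gram}, the probability to be bounded is at most
$\tau_R(|\widehat H|)^2$.

Set $L=R/7$. Obtain $H$ from $\widehat H$ by deleting the blocks with
$|z-f(x)|>L$. By~\eqref{eq:ay},
\[
\tau_R(|\widehat H|)^2\le2\tau_R(|H|)^2+2\|\widehat H-H\|_2^2
=2\tau_R(|H|)^2+4\Pr[e>L].
\]
Let $H_*$ consist of the blocks with $z=f(x)$. For $j\in\ZZ$, let
$r_j=\min\{2^jr,L\}$, and let $H_j$ consist of the blocks with
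$2^{j-1}r<|z-f(x)|\le r_j$. Only finitely many $H_j$ are nonzero. Take
$w_j=\frac13(1+|j|)^{-2}$, so that $\sum_jw_j\le1$. Lemma~\ref{lem:abs} and the
Cauchy--Schwarz inequality give
\[
\tau_R(|H|)^2\le300^2\sum_jw_j^{-5}(r_j/L)^3\cdot2\Pr[2^{j-1}r<e\le r_j].
\]
On the $j$-th event we have $r_j\le2e$ and $|j|\le1+|\log(e/r)|$, which proves
the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pgm}]
Fix a competing measurement with error $e$. At the end we take the infimum over
such measurements.

(a) Let $q=(p+3)/2$. For $0<u\le1$ we have $u^3(1+|\log u|)^{10}\le C_pu^q$.
Lemma~\ref{lem:compare} with $r=R$ therefore gives, after enlarging $C_p$,
\[
\Pr[|f(Y)-f(X)|\ge R]\le C_p\,\E\min\{1,e/R\}^q .
\]
Multiply by $pR^{p-1}$ and integrate over $R>0$. This yields
$\E|f(Y)-f(X)|^p\le C_p\frac{q}{q-p}\,\E e^p$.

(b) Since $\err_4\le\err_\infty$, we may assume $p<\infty$. If $e=0$ almost
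surely, Lemma~\ref{lem:compare} gives probability zero. Otherwise take
$r=(\E e^p)^{1/p}$. For all $u>0$ we have $u^3(1+|\log u|)^{10}\le C_p(1+u^p)$.
Applying this to $u=e/r$ bounds the first term of the lemma by $2CC_p(r/R)^3$.
The second term is at most $4\cdot7^3(r/R)^3$ by Markov's inequality, because
$\E e^3\le r^3$.
\end{proof}

\begin{cor}\label{cor:copies}
Let $Y$ be the PGM outcome for an ensemble $(p_x,\rho_x^{\otimes T})$. For every
Hermitian $O$ with $\|O\|\le1$,
\[
\Pr\big[|\tr O\rho_Y-\tr O\rho_X|\ge\eps\big]\le C\,(T\eps^2)^{-3/2}.
\]
\end{cor}

\begin{proof}
Let $f(x)=\tr O\rho_x$. Measuring $O$ on each copy and averaging shows that
$\err_4(f)=O(T^{-1/2})$. Apply Theorem~\ref{thm:pgm}(b).
\end{proof}

\section{Approximate State Discrimination from One Copy}

For a separated family, the competing measurement comes from Gram--Schmidt
orthogonalization.

\begin{lem}[one string]\label{lem:string}
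If the family is separated and $f:\cX\to\RR$ is $1$-Lipschitz, then some
measurement with outcomes in $f(\cX)$ satisfies $|Z-f(x)|\le1$ with certainty on
every $\sigma_x$.
\end{lem}

\begin{proof}
Let $z_1<z_2<\cdots$ be the values of $f$. Let $P_i$ project onto the span of the
supports of all $\sigma_y$ with $f(y)\le z_i$, and let $P_0=0$. Assign the outcome
$z_i$ to $P_i-P_{i-1}$, and complete the measurement arbitrarily. If
$z_i\ge f(x)$, then $P_i\sigma_x=\sigma_x$. If $z_i<f(x)-1$, then every $y$ used
in $P_i$ has $d(x,y)>1$, so $P_i\sigma_x=0$. Hence $Z\in[f(x)-1,f(x)]$.
\end{proof}

In particular, a family with one parameter has a $(1,0)$-discriminator. In
general, Lemma~\ref{lem:string} and Theorem~\ref{thm:pgm}(b) show that for every
prior and every $1$-Lipschitz $f$, the PGM satisfies
\begin{equation}\label{eq:lip}
\Pr[|f(Y)-f(X)|\ge R]\le C/R^3 .
\end{equation}

\begin{thm}\label{thm:upper}
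Let $0<\delta<1$. Every separated family with $M$ parameters has an
$(R,\delta)$-discriminator with $R=O((M/\delta)^{1/3})$. Every separated family
of $N\ge2$ states has one with $R=O(\delta^{-1/3}\log N)$.
\end{thm}

\begin{proof}
The failure probability is bilinear in the prior and the measurement, and both
range over compact convex sets. By the minimax theorem, it suffices to bound the
failure probability of the PGM for each prior.

For $M$ parameters, apply~\eqref{eq:lip} to each coordinate. The union bound
gives $\Pr[d(X,Y)>R]\le CM/R^3$.

For $N$ labels we use a random Lipschitz function, as in Rao's
embedding~\cite{Rao}. Take the partition of Theorem~\ref{thm:bartal}, put
$\rho=cR/\log N$, and mark each cluster independently with probability $1/2$. On
unmarked clusters let $f=0$. On a marked cluster, let $f(x)$ be the minimum of
$\rho$ and the distance from $x$ to the complement of the cluster. This function
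is $1$-Lipschitz within each cluster. For $x,y$ in different clusters, both
$f(x)$ and $f(y)$ lie in $[0,d(x,y)]$. So $f$ is $1$-Lipschitz.

If $d(x,y)>R$, then $x$ and $y$ are in different clusters, and with probability
at least $1/8$ we have $f(x)=\rho$ and $f(y)=0$. The pair $(X,Y)$ is independent
of $f$. Averaging~\eqref{eq:lip} over $f$ gives $\Pr[d(X,Y)>R]\le8C/\rho^3$.
\end{proof}

Exact orthogonality is not essential. Appendix~\ref{app} shows that fidelity
$O(\delta/N)$ between far pairs is enough.

\section{Lower Bounds}

Fix a collection $\cB$ of subsets of $\cX$. In the \emph{localization game}, $X$
is uniform on $\cX$, and a measurement on $\sigma_X$ outputs a set $B\in\cB$. It
succeeds if $X\in B$. If every ball of radius $R$ lies in a member of $\cB$, then
an $(R,\delta)$-discriminator wins this game with probability at least
$1-\delta$.

Both of our examples have the following form. Let $\Omega$ be a finite set with
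the uniform probability measure, and let $(e_x)_{x\in\cX}$ be an orthonormal
basis of $L^2(\Omega)$ consisting of functions of modulus one. For a function
$\lambda\ge0$ with $\E\lambda=1$, take the pure states
\[
\psi_x=\sqrt\lambda\,e_x .
\]

\begin{lem}[certificate of failure]\label{lem:cert}
Let $a,b>0$, and let $g:\Omega\to[-1,1]$ satisfy $\E[\lambda g]\le-a$ and
$\E[\lambda g^2]\le b$. Suppose that $\E[g|u|^2]\ge0$ for every $B\in\cB$ and
every $u\in\operatorname{span}\{e_x:x\in B\}$. Then every measurement fails the
localization game with probability at least $\min\{a/2,\ a^2/(16b)\}$.
\end{lem}

\begin{proof}
Refine the measurement into rank-one elements $|\phi_i\rangle\langle\phi_i|$ with
outputs $B_i$. Put $w_i=\sqrt\lambda\,\phi_i/\sqrt{|\cX|}$. The probability of
label $x$ and outcome $i$ is $|\langle e_x,w_i\rangle|^2$. Write $w_i=u_i+v_i$,
where $u_i$ is the projection of $w_i$ onto
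$\operatorname{span}\{e_x:x\in B_i\}$. The failure probability is then
$\delta=\sum_i\|v_i\|^2$.

Since $\sum_i|\phi_i\rangle\langle\phi_i|$ is the identity and $|\cX|=|\Omega|$,
we have $\sum_i\langle w_i,gw_i\rangle=\E[\lambda g]$ and
$\sum_i\|gw_i\|^2=\E[\lambda g^2]$. Hence
\[
0\le\sum_i\langle u_i,gu_i\rangle
=\sum_i\Big(\langle w_i,gw_i\rangle-2\operatorname{Re}\langle gw_i,v_i\rangle
+\langle v_i,gv_i\rangle\Big)
\le-a+2\sqrt{b\delta}+\delta .
\]
So $\delta\ge a/2$ or $2\sqrt{b\delta}\ge a/2$.
\end{proof}

The second lemma is a standard consequence of semidefinite duality.

\begin{lem}[products]\label{lem:product}
Suppose that a localization game has optimal success probability $\omega$. Then
the game with states $\sigma_{x_1}\otimes\cdots\otimes\sigma_{x_m}$ and sets
$B_1\times\cdots\times B_m$, where $B_i\in\cB$, has optimal success probability
at most $\omega^m$.
\end{lem}

\begin{proof}
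Let $A(B)=|\cX|^{-1}\sum_{x\in B}\sigma_x$. Then $\omega$ is the maximum of
$\sum_B\tr E_BA(B)$ over measurements. By duality~\cite{YKL}, there is a matrix
$\Lambda$ with $\tr\Lambda=\omega$ and $\Lambda\succeq A(B)$ for all $B\in\cB$.
Thus $\Lambda^{\otimes m}\succeq A(B_1)\otimes\cdots\otimes A(B_m)$, and every
measurement in the product game succeeds with probability at most
$\tr\Lambda^{\otimes m}=\omega^m$.
\end{proof}

\subsection{Lower Bound for $M$ Parameters}

Let $n\ge4$, and let $\Omega$ be the set of $n$ angles $\theta\in(-\pi,\pi]$ with
$e^{in\theta}=-1$. They have the form $\theta=\pi h/n$ with $h$ odd. For
$x\in\{0,\dots,n-1\}$ put
\[
e_x(\theta)=e^{ix\theta},\qquad
\lambda(\theta)=1-\frac{\cos\theta}{\cos(\pi/n)} .
\]
The function $\lambda$ is nonnegative on $\Omega$, although $\lambda(0)<0$. We
have $\E e^{i\nu\theta}=0$ unless $n$ divides $\nu$. So $\E\lambda=1$, and
$\psi_x\perp\psi_y$ unless $x-y\equiv0,\pm1\pmod n$. We call this family the
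\emph{ring}.

\begin{lem}\label{lem:ring}
Let $k=\lfloor n/4\rfloor$, and let $\cB$ consist of the sets of $k+1$ cyclically
consecutive labels. Every measurement fails the localization game on the ring
with probability at least $1/(100n^3)$.
\end{lem}

\begin{proof}
Consider the de la Vall\'ee Poussin kernel
\[
\Phi(\theta)=\sum_{\nu\in\ZZ}\frac{(n-k-|\nu|)_+-(k-|\nu|)_+}{n-2k}\,e^{i\nu\theta}
=\frac{\cos k\theta-\cos(n-k)\theta}{(n-2k)(1-\cos\theta)},
\]
and put $g=\Phi/(2n)$. For $\theta=\pi h/n\in\Omega$ we have
$1-\cos\theta\ge2h^2/n^2$. Since $n-2k\ge n/2$, this gives
$|g(\theta)|\le h^{-2}\le1$.

Let $P$ be a trigonometric polynomial of degree at most $k$. The product $\Phi P$
has degree less than $n$, so its average over $\Omega$ is its constant
coefficient. The coefficients of $\Phi$ equal $1$ for $|\nu|\le k$. Therefore
\[
\E[gP]=P(0)/(2n).
\]
On $\Omega$ we have $e^{i(x+n)\theta}=-e^{ix\theta}$. So a vector $u$ spanned by
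$k+1$ cyclically consecutive basis functions has the form
$e^{ix\theta}\sum_{\nu=0}^kc_\nu e^{i\nu\theta}$. Then $|u|^2$ is a trigonometric
polynomial of degree at most $k$ that is nonnegative on all of $\RR$, and
$\E[g|u|^2]\ge0$.

Finally, $\lambda(0)\le-\pi^2/(2n^2)$ and $\lambda(\theta)\le\theta^2$, so
\[
\E[\lambda g]=\frac{\lambda(0)}{2n}\le-\frac2{n^3},\qquad
\E[\lambda g^2]\le\frac1n\sum_{h\text{ odd}}\frac{\pi^2h^2}{n^2}\,h^{-4}
=\frac{\pi^4}{4n^3}\le\frac{25}{n^3}.
\]
Apply Lemma~\ref{lem:cert}.
\end{proof}

Place the label $x$ at the point
$(f_1(x),f_2(x))=\frac n{2\pi}\big(\cos\frac{2\pi x}n,\sin\frac{2\pi x}n\big)$.
Neighbors are at distance at most $1$, so the ring is a separated family with two
parameters. Two labels at distance at most $n/20$ in the maximum norm are at most
$\frac\pi2\sqrt2\cdot\frac n{20}<\frac n8$ steps apart. Hence the labels within
distance $n/40$ of any point of the plane lie in one member of $\cB$.

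\begin{thm}\label{thm:lowerM}
For all $M\ge2$ and $0<\delta\le1/3$, there is a separated family of pure states
with $M$ parameters for which every $(R,\delta)$-discriminator has
$R=\Omega((M/\delta)^{1/3})$.
\end{thm}

\begin{proof}
Let $m=\lfloor M/2\rfloor$ and $n=\lfloor(m/(200\delta))^{1/3}\rfloor$. If $n<4$,
then $M/\delta$ is bounded, and two equal states at distance $1$ suffice.
Otherwise take the tensor product of $m$ rings, with labels in
$\RR^{2m}\subset\RR^M$. Two labels at distance more than $1$ give orthogonal
states in some factor, so the family is separated. By Lemmas~\ref{lem:product}
and~\ref{lem:ring}, the probability of getting within distance $n/40$ of a
uniform label is at most
\[
\big(1-1/(100n^3)\big)^m\le e^{-2\delta}<1-\delta .\qedhere
\]
\end{proof}

A single ring already shows that no other measurement improves the exponent in
Theorem~\ref{thm:pgm}.

\begin{cor}\label{cor:nobetter}
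On the ring with the uniform prior, $\err_\infty(f_1)\le1$ and
$\err_\infty(f_2)\le1$. Yet for every measurement with outcome
$(Z_1,Z_2)\in\RR^2$, some $i\in\{1,2\}$ satisfies
\[
\Pr\big[|Z_i-f_i(X)|>n/40\big]\ge1/(200n^3).
\]
Consequently $\E|Z_i-f_i(X)|^p\ge 40^{-p}n^{p-3}/200$, which is unbounded for
every $p>3$.
\end{cor}

\begin{proof}
The first claim is Lemma~\ref{lem:string}. The second is Lemma~\ref{lem:ring}
and a union bound.
\end{proof}

\begin{rem}
Theorem~\ref{thm:pgm}(a) also fails at $p=3$. Take the uniform ensemble of states
$(|x\rangle-|x+1\rangle)/\sqrt2$ for $x\in\ZZ_n$, with the same $f_1,f_2$. Their
matrix of inner products is circulant, and its square root has the symbol
\[
\sqrt2\,|\sin(\theta/2)|=\frac{2\sqrt2}\pi\sum_{\nu\in\ZZ}
\frac{e^{i\nu\theta}}{1-4\nu^2}.
\]
All coefficients with $\nu\ne0$ have the same sign, so reducing $\nu$ modulo $n$
causes no cancellation. By~\eqref{eq:gram}, $\Pr[Y-X\equiv\nu]\ge c\nu^{-4}$ for
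$1\le\nu\le n/2$. Thus $\sum_i\E|f_i(Y)-f_i(X)|^3=\Omega(\log n)$, while
$\err_\infty(f_i)\le1$.
\end{rem}

\subsection{Lower Bound for $N$ Labels}

For $\xi\in\{\pm1\}^n$ write $h=\sum_i\xi_i$ and $\chi=\prod_i\xi_i$. The degree
of a function on the cube is the degree of its multilinear expansion.

\begin{thm}[Grigoriev~\cite{Grigoriev}, Laurent~\cite{Laurent}]\label{thm:knap}
Let $n\ge3$ be odd. Let $\pE$ be the unique permutation-invariant linear
functional on functions of degree at most $n-1$ such that $\pE[1]=1$ and
$\pE[hP]=0$ whenever $\deg P\le n-2$. Then $\pE[P^2]\ge0$ for every real $P$ of
degree at most $(n-1)/2$.
\end{thm}

Let $n=2k+1$ with $k\ge3$ odd, and let $\Omega=\{\pm1\}^n$. For $x\in\{0,1\}^n$
put
\[
e_x(\xi)=\prod_i\xi_i^{x_i},\qquad
\lambda=\frac{h^2-1}{n-1}=1+\frac2{n-1}\sum_{i<j}\xi_i\xi_j .
\]
Since $h$ is odd, $\lambda\ge0$. The states $\psi_x$ and $\psi_y$ are orthogonal
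unless $x$ and $y$ have Hamming distance $0$ or $2$. So the family is separated
when $d$ is half the Hamming distance. We call this family the \emph{cube}.

\begin{lem}\label{lem:cube}
Let $\cB$ consist of the Hamming balls of radius $n/4$. Every measurement fails
the localization game on the cube with probability at least $n^{-3/2}/576$.
\end{lem}

\begin{proof}
The identity $\sum_{j=0}^n(-1)^j\binom nj\frac1{z+j}=n!/\prod_{j=0}^n(z+j)$ at
$z=-n/2$ gives
\[
|\E[\chi/h]|=\frac{(n-1)!!}{n!!}\ge n^{-1/2}.
\]
The function $\chi$ is orthogonal to all functions of degree less than $n$. So
the functional of Theorem~\ref{thm:knap} is $\pE[P]=\E[P\chi/h]/\E[\chi/h]$.

The density $\chi/h$ decays too slowly in $h$ for our purpose, so we modify it.
Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$, and put
\[
g=\pm\chi\,\frac{\mathsf T_k(h/n)}{h^2}.
\]
Then $|g|\le h^{-2}\le1$. Since $k$ is odd, $\mathsf T_k(h/n)/h^2$ equals
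$\pm k/(nh)$ plus a polynomial in $h$ of degree $k-2$. This polynomial
contributes nothing to $\E[gP]$ when $\deg P\le k+2$. For a suitable sign of $g$,
therefore,
\[
\E[gP]=\alpha\,\pE[P]\quad\text{whenever }\deg P\le k+2,\qquad
\alpha=\frac kn\,|\E[\chi/h]|\ge\frac1{3\sqrt n}.
\]

A vector spanned by a Hamming ball of radius $n/4$ around $y$ has the form
$u=e_y(P_1+iP_2)$, with $P_1,P_2$ real and of degree at most $n/4$. By
Theorem~\ref{thm:knap}, $\E[g|u|^2]=\alpha\,\pE[P_1^2+P_2^2]\ge0$.

Finally, $\pE[h^2]=0$, and each value of $h$ has probability at most $n^{-1/2}$.
Hence
\[
\E[\lambda g]=-\frac\alpha{n-1}\le-\frac{n^{-3/2}}3,\qquad
\E[\lambda g^2]\le\frac{\E[h^{-2}]}{n-1}\le\frac{\pi^2}{4(n-1)\sqrt n}\le4n^{-3/2}.
\]
Apply Lemma~\ref{lem:cert}.
\end{proof}

\begin{thm}\label{thm:lowerN}
For all integers $R,m\ge1$, there is a separated family of $N=2^{\Theta(Rm)}$
pure states on which every measurement gets within distance $R$ of a uniform
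label with probability at most
\[
N^{-c/R^{5/2}} .
\]
In particular, for all large $N$ there is a separated family of at most $N$ pure
states for which every $(R,1/3)$-discriminator has $R=\Omega(\log^{2/5}N)$.
\end{thm}

\begin{proof}
Let $n=8R+3$, so that $k=4R+1$ is odd. Take the tensor product of $m$ cubes, and
let the distance be the maximum of the distances in the factors. This family is
separated and has $N=2^{nm}$ states. A ball of radius $R$ is a product of Hamming
balls of radius $2R\le n/4$. By Lemmas~\ref{lem:product} and~\ref{lem:cube}, the
success probability is at most $\exp(-mn^{-3/2}/576)$, which is the first claim.
For the second, take $m=\lceil576\,n^{3/2}\rceil$. The success probability is
then at most $1/e$, and $\log N=O(R^{5/2})$.
\end{proof}

\begin{rem}
In a separated family, non-orthogonal states are at distance at most $1$. The
theorem therefore also applies to distance in the non-orthogonality graph. For
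$R=1$, it says that a learner who must name a member of the family names one that
is \emph{orthogonal} to its data with probability $1-N^{-\Omega(1)}$.
\end{rem}

\appendix
\section{PGM for Nearly Separated Families}\label{app}

Tensor powers give small fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$
rather than exact orthogonality. The following lemma reduces this case to the
separated one.

\begin{lem}
Consider an ensemble of $N$ states with $F(\sigma_x,\sigma_y)\le\eta$ whenever
$d(x,y)>1$. There is a separated ensemble on the same metric space such that the
joint laws $\mu$ and $\mu'$ of $(X,Y)$ under the two PGMs satisfy
\[
\mu(\mathcal E)\le2(1+N\eta)\,\mu'(\mathcal E)+2N\eta
\qquad\text{for all }\mathcal E\subset\cX\times\cX .
\]
\end{lem}

\begin{proof}
Take $V_x=A_x^{1/2}$, so that
$\|G_{xy}\|_1=\sqrt{p_xp_y}\,F(\sigma_x,\sigma_y)$. For each unordered pair with
$d(x,y)>1$, take a singular value decomposition
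$G_{xy}=\sum_is_i\,a_ib_i^\dagger$. Add the positive matrix
$\sum_is_i\,(a_i\oplus-b_i)(a_i\oplus-b_i)^\dagger$ to $G$ on the blocks $x,y$.
The result $G'$ satisfies $G'\succeq G$, vanishes on all far blocks, and has
\[
\|G'-G\|_1=\tr(G'-G)\le\eta\sum_{x\ne y}\sqrt{p_xp_y}\le N\eta .
\]
Let $V'_x$ be the block columns of $\sqrt{G'}$. Since $V_x'^\dagger V'_y=0$ for
far pairs, the matrices $V'_xV_x'^\dagger/\tr G'$ form a separated ensemble.
By~\eqref{eq:gram}, its law is $\mu'(x,y)=\|(\sqrt{G'})_{xy}\|_2^2/\tr G'$. The
Powers--St{\o}rmer inequality~\cite{PS} gives
$\|\sqrt{G'}-\sqrt G\|_2^2\le\|G'-G\|_1\le N\eta$. The lemma follows from the
triangle inequality on the blocks in $\mathcal E$.
\end{proof}

Thus both bounds of Theorem~\ref{thm:upper} hold, with larger constants, when far
pairs have fidelity at most $\delta/(4N)$.

\end{document}
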